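# Stable Robust Proper Learning of Log-concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *stability* of robust proper learning for log-concave distributions on the real line. A robust proper learner fits a log-concave density to data that need not come from one. We ask whether the fit can be a Lipschitz function of the data. Neither the maximum likelihood estimator nor the nearest log-concave density has this property. We show that it can nevertheless be achieved.

Specifically, we construct a map from distributions to log-concave densities that fixes every log-concave density. It is Lipschitz simultaneously in total variation distance, in Kolmogorov distance, and in all the $\mathcal A_k$ distances between them. The Lipschitz constant is uniform over distributions within distance $1/2-\gamma$ of the class, and the threshold $1/2$ is optimal. On $n$ samples, the map gives an agnostic, sample-optimal, efficiently computable estimator that moves by $O(1/n)$ when one sample is changed. Under misspecification, it converges to its population version at rate $n^{-2/5}$, with no moment assumptions.

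## 1 Introduction

### 1.1 Background and Motivation

Suppose that we wish to summarize samples from an unknown distribution $P$ by a log-concave density. Diakonikolas, Kane and Stewart [DKS16] gave a polynomial time algorithm for this task. It uses $O(\epsilon^{-5/2})$ samples and has total variation error $O(\mathrm{OPT})+\epsilon$, where $\mathrm{OPT}$ is the distance from $P$ to the log-concave family.

Such a guarantee determines the hypothesis only up to an error of order $\mathrm{OPT}$. If the model is off by one percent, it allows a single observation among a billion to move the hypothesis by one percent. It also allows the fits to two independent samples to remain that far apart as the sample size grows. This matters when the fit is to be interpreted, compared with another fit, or passed to a later computation, which are the usual reasons for wanting a proper hypothesis.

This leads to the following question: *Can a log-concave density be fitted to a distribution so that the fit moves by at most a constant times as much as the distribution does?*

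A Lipschitz rule that fixes log-concave inputs automatically has error $O(\mathrm{OPT})$, so this requirement is stronger than robustness. Geometrically, we are asking whether the log-concave densities, a non-convex subset of $L_1$, are a Lipschitz retract of a neighborhood.

### 1.2 Our Results and Comparison to Prior Work

**Definition 1.** A function $f:\mathbb R\to\mathbb R_+$ is *log-concave* if $\log f:\mathbb R\to[-\infty,\infty)$ is concave. We take such functions to be upper semicontinuous, and write $\mathcal{LC}$ for the log-concave densities. For a distribution $P$, let $\mathrm{OPT}(P)=\inf_{f\in\mathcal{LC}}d_{TV}(P,f)$. Let $\mathrm{OPT}_k(P)$ be the same infimum over those $f$ whose support splits into at most $k$ intervals on which $\log f$ is affine.

**Definition 2.** For a finite signed measure $\nu$, let $\|\nu\|_{\mathcal A_k}=\sup\sum_{j=1}^k|\nu(I_j)|$, where the supremum is over disjoint intervals $I_1,\dots,I_k$.

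The distance $\|P-Q\|_{\mathcal A_1}$ is within a factor of two of the Kolmogorov distance. As $k\to\infty$, $\|P-Q\|_{\mathcal A_k}$ increases to $2d_{TV}(P,Q)$.

We fix $\gamma\in(0,1/2)$ throughout, and all implied constants depend only on $\gamma$. The quantity $\omega(P)\in[1,\infty]$ below is an explicit ratio of quantiles, defined in Section 2.

**Theorem 3 (Main Result).** *There is a map $\Pi$ from probability distributions on $\mathbb R$ to $\mathcal{LC}$ such that $\Pi f=f$ for all $f\in\mathcal{LC}$, and*
$$\|\Pi P-\Pi Q\|_{\mathcal A_k}\le O(\omega(P))\cdot\|P-Q\|_{\mathcal A_k}\tag{1}$$
*for all $k\geq 1$, all $P$ with $\omega(P)<\infty$, and all $Q$. In particular,*
$$d_{TV}(\Pi P,\Pi Q)\le O(\omega(P))\cdot d_{TV}(P,Q).$$
*We have $\omega(P)\le64/\gamma^2$ if $\mathrm{OPT}(P)\le1/2-\gamma$, and $\omega(P)<\infty$ if $P$ has no atom of mass greater than $1/2$.*

Since (1) holds for every $k$, we can apply $\Pi$ directly to the empirical distribution $P_S$ of a sample $S$, with no smoothing.

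**Corollary 4.** *Let $S$ consist of $n$ independent draws from an arbitrary $P$, of which an adversary may then replace up to $\eta n$. Let $h_S=\Pi P_S$.*

*(i) (Stability.) Suppose that $\mathrm{OPT}(P)+\eta\le1/2-2\gamma$. With probability at least $1-2e^{-\gamma^2n/2}$, for every $m$ and every $S'$ that differs from $S$ in $m$ points, $d_{TV}(h_S,h_{S'})=O(m/n)$.*

*(ii) (Convergence under misspecification.)*
$$\mathbb E\,d_{TV}(h_S,\Pi P)\le O(\omega(P))(\eta+n^{-2/5}),\qquad \mathbb E\|h_S-\Pi P\|_{\mathcal A_1}\le O(\omega(P))(\eta+n^{-1/2}).$$

*(iii) (Agnostic and adaptive learning.) $\mathbb E\,d_{TV}(h_S,P)$ is $O(\mathrm{OPT}(P)+\eta+n^{-2/5})$. It is also $O(\mathrm{OPT}_k(P)+\eta+\sqrt{k/n})$ for every $k$.*

The bounds in (i) and (ii) have no additive $\mathrm{OPT}$ term, so they do not follow from an agnostic guarantee. To our knowledge, neither was known for any log-concave learner, even an inefficient one. The rate $n^{-2/5}$ is optimal already for log-concave $P$ (see [DL01, DKS16]).

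The map can be computed efficiently. We count real arithmetic operations, including $\exp$ and $\log$.

**Theorem 5.** *For $N=2,4,8,\dots$ there is a map $\Pi_N$ into $\mathcal{LC}$ that satisfies (1) uniformly in $N$, with*
$$d_{TV}(\Pi_NP,\Pi P)=O(N^{-1/6})\ \text{ for all }P,\qquad d_{TV}(\Pi_Nf,f)=O(N^{-2})\ \text{ for all }f\in\mathcal{LC}.$$
*Given $n$ points $S$, a piecewise exponential log-concave density within distance $\epsilon$ of $\Pi_NP_S$ can be computed in time $O(n\log n+N^4\log(N/\epsilon))$. Consequently, all of Corollary 4 is achievable in polynomial time, and parts (i) and (iii) in time $O(n\log n)$.*

Finally, three natural strengthenings of Theorem 3 are false.

**Proposition 6.** *Let $\Psi$ map distributions to $\mathcal{LC}$ and fix $\mathcal{LC}$, and let $\delta>0$. With respect to $d_{TV}$:*

*(i) $\Psi$ is not uniformly continuous on $\{\mathrm{OPT}<1/2\}$.*

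*(ii) $\Psi$ is not $1$-Lipschitz on $\{\mathrm{OPT}\le\delta\}$.*

*(iii) If $\Psi$ always returns a nearest log-concave density, then it is not continuous on $\{\mathrm{OPT}\le\delta\}$.*

### 1.3 Related Work

**Robust learning.** The algorithms of [CDSS14, ADLS15] are agnostic but not proper, and that of [DKS16] is both. Baraud, Halconruy and Maillard [BHM22] prove risk bounds like Corollary 4(iii), with much better constants, for a proper estimator defined by a minimax criterion. These guarantees bound the distance from the hypothesis to the target. They do not give Lipschitz dependence on the data.

**Continuity of log-concave projections.** The closest earlier work concerns the maximum likelihood projection of [DSS11]. Barber and Samworth [BS21] show that it is locally Hölder-$1/4$ from Wasserstein to Hellinger distance, and that this exponent is tight. In their example, moving mass $\beta$ a bounded distance changes the projection by $\Omega(\sqrt\beta)$ in total variation. Their Theorem 6 implies that, with only $q$ bounded moments, the maximum likelihood estimator can be at expected distance $\Omega(n^{-1/2+1/(2q)})$ from its population version. For $q<5$ this is slower than the rate in Corollary 4(ii), although their examples have $\omega=1$.

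Matsuda and Wong [MW26] study a log-concave projection that is $1$-Lipschitz in the Wasserstein distance $W_2$. A single observation can move the data arbitrarily far in that distance.

**Marshall inequalities.** The case of (1) with $k=1$ and $P\in\mathcal{LC}$ is an analogue of Marshall's lemma for monotone densities [Mar70]. Other analogues are known for convex densities [DRW07], and for the log-concave maximum likelihood estimator at log-affine targets [KGS18]. Wang and Shen [WS12] prove a uniform sup-norm Lipschitz bound for convex spline regression. Lipschitz algorithms for graph problems are studied in [KY23].

### 1.4 Overview of our Techniques

We describe a density by the endpoints of its level sets. Let $X(\lambda)$ be the point where a decreasing density falls to height $\lambda$. The $L_1$ distance between two such densities equals the $L_1$ distance between their functions $X$. Moreover, the density is log-concave exactly when $X$ is concave in $\log\lambda$. In these coordinates, then, the constraint is convex and the metric is unchanged.

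We define $X$ for arbitrary data by the inverse process of the Grenander estimator [Gro85], and show that it is Lipschitz in every $\mathcal A_k$ norm. An integral operator that is bounded and invertible in all these norms then turns concavity in $\log\lambda$ into ordinary concavity. We enforce ordinary concavity by least squares. To analyze that step we use the polyhedral argument of [WS12] and classical bounds on spline projections [Cie63, CT87], whose short proofs we include.

This handles the tails, but not the region near the mode. There we first divide by a steep exponential, which preserves log-concavity and makes the density decreasing. Multiplying back amplifies errors far from the center, so this second fit is stable only on bounded intervals. We therefore compute four fits, two for the center and two for the tails. We join them by blending their second derivatives, which preserves both concavity and the Lipschitz bounds.

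### 1.5 Organization

Section 2 introduces our norms and our estimates of location and scale. Section 3 constructs $\Pi$ and proves the upper bounds. Section 4 lists open problems. The appendix contains the remaining proofs, including that of Proposition 6.

## 2 Preliminaries

We identify integrable functions with measures. We write $\|\nu\|_1$ for the total mass of $|\nu|$, and $\mathrm{Var}(\psi)$ for the pointwise variation of a function $\psi$.

**Definition 7.** A *$k$-test* is a function $\psi$ with $|\psi|\le1$ and $\mathrm{Var}(\psi)\le k$. Let $[\nu]_k=\sup\int\psi\,d\nu$, over all $k$-tests $\psi$. A map is *stable* if it is Lipschitz with respect to $[\cdot]_k$ for every integer $k\ge1$, with a constant independent of $k$. On real numbers we use the absolute value, and on tuples the sum of the norms.

These norms are equivalent to the $\mathcal A_k$ norms:
$$\tfrac12\|\nu\|_{\mathcal A_k}\le[\nu]_k\le4\|\nu\|_{\mathcal A_k}.\tag{2}$$
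The first inequality holds because $\frac12\sum_j\pm1_{I_j}$ is a $k$-test. For the second, write $\psi=-1+\int_{-1}^11_{\{\psi>t\}}dt$. If $\{\psi>t\}$ has $n_t$ components, its $\nu$-measure is at most $(1+(n_t-1)_+/k)\|\nu\|_{\mathcal A_k}$ in absolute value. The coarea formula gives $\int(n_t-1)_+dt\le k/2$, and (2) follows.

Since $[\nu]_k\uparrow\|\nu\|_1$, stable maps are Lipschitz in $L_1$. The product rule for variation gives
$$[m\nu]_k\le(\sup|m|+\mathrm{Var}(m))\,[\nu]_k.$$
Hence multiplying by, or integrating against, a fixed function of bounded variation is stable. We will also use that $\psi\circ\ell$ is a $k$-test whenever $\psi$ is a $k$-test and $\ell$ is monotone.

We measure location and scale by smoothed versions of the median and the median absolute deviation. Let $q_P$ be the quantile function of $\xi\sim P$, and let $W=[1/2-\gamma/2,\,1/2+\gamma/2]$. Let $\mu(P)$ be the average of $q_P$ over $W$. Let $r_P$ be the quantile function of $|\xi-\mu(P)|$, and $s(P)$ its average over $W$. Set
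$$\sigma(P)=(\gamma/8)^2s(P),\qquad \omega(P)=r_P(1/2+3\gamma/4)/s(P).$$
We put $\omega(P)=\infty$ if $s(P)=0$, which requires an atom of mass at least $1/2+\gamma/2$. When $s(P)>0$, let $P^\circ$ be the law of $(\xi-\mu(P))/\sigma(P)$. Finally, let
$$\kappa=(\gamma/8)^4,\qquad\mathcal F=\{f\in\mathcal{LC}:\ f\le1\text{ on }\mathbb R,\ f\ge\kappa\text{ on }[-1,1]\}.$$

**Lemma 8.** *(i) If $\|P-f\|_{\mathcal A_1}\le1/2-\gamma$ for some $f\in\mathcal{LC}$, then $\omega(P)\le64/\gamma^2$. Moreover, $f^\circ\in\mathcal F$ for every $f\in\mathcal{LC}$.*

*(ii) If $s(P)>0$ and $\zeta=\|P-Q\|_{\mathcal A_1}<\gamma/4$, then $|\mu(P)-\mu(Q)|+|\sigma(P)-\sigma(Q)|=O(\omega(P)\sigma(P)\zeta)$.*

The proof is in Appendix A.1.

## 3 Proof of Theorem 3: Our Projection and its Analysis

### 3.1 Describing Measures by their Level Sets

Let $\nu$ be a finite nonnegative measure with distribution function $F$, and let $u\in\mathbb R$. For $\lambda\in(0,1)$, define
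$$L_u\nu(\lambda)=\text{the largest maximizer of }F(x)-\lambda x\text{ over }x\ge u.$$
This exists by upper semicontinuity, and it does not depend on the mass to the left of $u$. In the other direction, for a nonincreasing integrable $X:(0,1)\to\mathbb R$, define
$$X^\sharp(x)=\mathrm{Leb}\{\lambda\in(0,1):X(\lambda)\ge x\}.$$

**Lemma 9.** *(i) $L_u\nu$ is nonincreasing, $L_u\nu\ge u$, and $\|L_u\nu-u\|_1\le\|\nu\|_1$.*

*(ii) $[L_u\nu_1-L_u\nu_0]_k\le3[\nu_1-\nu_0]_k$.*

*(iii) $[X^\sharp-Y^\sharp]_k\le[X-Y]_k$.*

*(iv) $\|L_u\nu-L_{u'}\nu\|_1\le|u-u'|$.*

*Proof.* (i) The function $E_u(\lambda)=\max_{x\ge u}(F(x)-\lambda x)$ is convex, with subgradient $-L_u\nu(\lambda)$. So $L_u\nu$ is nonincreasing, and $\int_0^1L_u\nu=E_u(0+)-E_u(1)\le\|\nu\|_1+u$.

(ii) Put $\Delta=\nu_1-\nu_0$ and $\nu_t=\nu_0+t\Delta$. Let $X_t=L_u\nu_t$, and let $E^t(\lambda)$ be the corresponding maximum. As a function of $t$, this maximum is convex and Lipschitz, with subgradient $\Delta((-\infty,X_t(\lambda)])$. Thus
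$$E^1(\lambda)-E^0(\lambda)=\int_0^1\Delta((-\infty,X_t(\lambda)])\,dt.$$
The function $X_t(\lambda)$ is jointly upper semicontinuous, hence measurable. For smooth $\psi$ compactly supported in $(0,1)$, integration by parts and Fubini's theorem give
$$\int\psi\,(X_1-X_0)\,d\lambda=\int\psi'\,(E^1-E^0)\,d\lambda=\int_0^1\!\!\int\psi(X_t^\sharp(x))\,d\Delta(x)\,dt.$$
Every $k$-test on $(0,1)$ is an almost everywhere limit of such $\psi$ with $|\psi|\le1$ and $\mathrm{Var}(\psi)\le k+2\le3k$. Since $X_t^\sharp$ is monotone, the right side is at most $3[\Delta]_k$.

(iii) For a $k$-test $\psi$,
$$\int\psi\,(X^\sharp-Y^\sharp)\,dx=\int_0^1\!\!\int_{Y(\lambda)}^{X(\lambda)}\psi(x)\,dx\,d\lambda=\int_0^1\!\!\int_0^1(X-Y)\,\psi(tX+(1-t)Y)\,d\lambda\,dt.$$
The claim follows because $tX+(1-t)Y$ is monotone.

(iv) Let $u<u'$. Then $L_u\nu\le L_{u'}\nu$, and monotonicity of $F$ gives $0\le E_u(\lambda)-E_{u'}(\lambda)\le\lambda(u'-u)$. Hence $\int_0^1(L_{u'}\nu-L_u\nu)=E_u(1)-E_{u'}(1)\le u'-u$. ∎

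Let $\mathcal C$ be the cone of integrable $X:(0,1)\to\mathbb R$ for which $y\mapsto X(e^{-y})$ is concave and nondecreasing on $(0,\infty)$.

A function $g$ is log-concave exactly when $\{(x,z):g(x)\ge e^z\}$ is convex. This has two consequences. First, $X^\sharp$ is log-concave for every $X\in\mathcal C$. Second, if $g$ is log-concave and integrable on $[u,\infty)$ with $g(u)\ge1$, then
$$L_ug(\lambda)=\max\{x\ge u:g(x)\ge\lambda\},\qquad L_ug\in\mathcal C,\qquad (L_ug)^\sharp=\min(g,1)\text{ on }[u,\infty).\tag{3}$$

### 3.2 A Stable Projection onto the Cone $\mathcal C$

We start with ordinary concavity. Let $\mathcal K$ be the cone of integrable concave $w$ on $(0,1)$ with $w(0+)\ge0$. For concave $w$, the last condition says that $w(\lambda)/\lambda$ is nonincreasing. In particular, $\mathcal K$ is closed in $L_1$.

For $N=2,4,8,\dots$, let $\mathcal K_N$ consist of the members of $\mathcal K$ that are affine between consecutive points $t_j=\sin^2(\pi j/2N)$, $0\le j\le N$. These cones are nested. For $w\in L_1(0,1)$, let $R_Nw$ be the minimizer over $r\in\mathcal K_N$ of
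$$J(r)=\int_0^1(r^2/2-rw).$$

**Lemma 10.** *We have $[R_Nw-R_N\tilde w]_k\le50[w-\tilde w]_k$. The limit $Rw=\lim_NR_Nw$ exists in $L_1$, lies in $\mathcal K$, and satisfies the same bound.*

*Proof.* The cone $\mathcal K_N$ is polyhedral. Making the constraints that are active at $R_Nw$ into equalities shows that $R_Nw=\pi_Vw$, where $\pi_V$ is the orthogonal projection onto a space $V$. This space consists of the continuous piecewise linear functions on a subgrid, possibly required to vanish at $0$.

Along the segment from $w$ to $\tilde w$, the map $R_N$ is continuous and always agrees with one of finitely many linear maps $\pi_V$. It is therefore piecewise affine there, and $R_Nw-R_N\tilde w$ is a convex combination of functions $\pi_V(w-\tilde w)$. As $\pi_V$ is self-adjoint, it suffices to show that $\pi_V\psi/50$ is a $k$-test whenever $\psi$ is.

Let $a_i$ be the values of $\pi_V\psi$ at the free nodes. Let $m_i$ be the average of $\psi$ weighted by the hat function at node $i$. The normal equations are $(2I+M)a=3m$, where $M$ is nonnegative and tridiagonal with row sums at most $1$. Thus
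$$a=\tfrac32\sum_{j\ge0}(-M/2)^jm,$$
which gives $|\pi_V\psi|\le3$.

To bound the variation, first take $\psi=1_{(t,1]}$ with $0\le t<1$, and let $r\in V$ interpolate it at the nodes. Then $\psi-r$ is bounded by $1$ and supported in one cell, so its vector $m$ is supported on at most two adjacent nodes. The nodal values of $\pi_V(\psi-r)$ therefore have absolute sum at most $\frac32\sum_j(2j+2)2^{-j}=12$. Hence $\mathrm{Var}(\pi_V\psi)\le1+24$. A general $k$-test is almost everywhere a signed mixture of such steps, of total weight at most $k+1$. Its projection has variation at most $25(k+1)\le50k$.

For $w\in L_2$, the projections onto the increasing closed convex sets $\mathcal K_N$ converge in $L_2$. Since the maps $R_N$ are uniformly Lipschitz in $L_1$, they converge in $L_1$ for every $w\in L_1$. ∎

The following approximation bounds are proved in Appendix A.2.

**Claim 11.** *Suppose that $w\ge-1$ and $\|w\|_1=O(1)$. Then $\|R_Nw-Rw\|_1=O(N^{-1/6})$. If also $w\in\mathcal K$, then $\|R_Nw-w\|_1=O(N^{-2})$, and so $Rw=w$.*

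We now transfer these maps to $\mathcal C$.

**Proposition 12.** *There are maps $T,T_N:L_1(0,1)\to\mathcal C$, stable with an absolute constant, with the following property. If $X\ge-1$ is nonincreasing and $\|X\|_1=O(1)$, then $\|T_NX-TX\|_1=O(N^{-1/6})$. If also $X\in\mathcal C$, then $TX=X$ and $\|T_NX-X\|_1=O(N^{-2})$.*

*Proof.* Define
$$Hw(\lambda)=w(\lambda)+\int_\lambda^1\frac{w(t)}t\,dt,\qquad H^{-1}X(\lambda)=X(\lambda)-\lambda\int_\lambda^1\frac{X(t)}{t^2}\,dt.$$
These operators are inverses. Indeed, each of $X=Hw$ and $w=H^{-1}X$ says that $U=X-w$ solves $\lambda U'=-w$ with $U(1)=0$. Their adjoints send $\psi$ to
$$\psi(\lambda)+\int_0^1\psi(\lambda t)\,dt\qquad\text{and}\qquad\psi(\lambda)-\int_0^1t\,\psi(\lambda t)\,dt.$$
So both operators have norm at most $2$ in $L_1$ and in every $[\cdot]_k$.

If $X=Hw$ and $b(y)=X(e^{-y})$, then, in the sense of distributions and with $\lambda=e^{-y}$,
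$$b'(y)=-\lambda^2(w/\lambda)',\qquad b''(y)=\lambda^2w''(\lambda).$$
Hence $H$ maps $\mathcal K$ onto $\mathcal C$. Set $T=HRH^{-1}$ and $T_N=HR_NH^{-1}$. For nonincreasing $X\ge-1$ we have $H^{-1}X(\lambda)\ge\lambda X(\lambda)\ge-1$. Lemma 10 and Claim 11 now give the result. ∎

### 3.3 Joining Log-concave Fits

We first show how to begin with one member of $\mathcal C$ and continue with another.

**Lemma 13.** *There is a stable map $\mathrm{Splice}:\mathcal C\times\mathcal C\to\mathcal C$ such that $Z=\mathrm{Splice}(X,Y)$ equals $X$ on $[e^{-1/3},1)$. If $X=Y$ on $[1/e,1)$, then $Z=Y$.*

*Proof.* We use the variable $y=-\log\lambda$, but continue to take norms with respect to $d\lambda=e^{-y}dy$. Fix a nonincreasing, piecewise polynomial $C^2$ function $\chi$ that equals $1$ on $[0,1/3]$ and $0$ on $[2/3,\infty)$. Define the linear maps
$$Ab(y)=\chi(y)b(y)+\int_0^y\big((y-t)\chi''(t)-2\chi'(t)\big)b(t)\,dt,\qquad Bb=Ab-b,\qquad m(b)=\int\chi''b.$$
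Then $Ab=b$ on $(0,1/3]$, $(Ab)''=\chi b''$, and $Ab$ has slope $m(b)$ on $[2/3,\infty)$.

Suppose $b$ is concave and nondecreasing. Then $Ab$ is concave and $m(b)=-\int\chi'b'\ge0$. The function $Bb$ is convex, vanishes on $(0,1/3]$, and has slopes in $[0,m(b)]$. In particular, $\|Bb\|_1\le m(b)\int_0^\infty ye^{-y}dy=m(b)$.

Let $b_1,b_2$ correspond to $X,Y$, and put $m_i=m(b_i)$. Define
$$Z=Ab_1-\tau Bb_2,\qquad \tau=\min(1,m_1/m_2),$$
with $\tau=1$ if $m_2=0$. This function is concave in $y$, and its slope at infinity is at least $m_1-\tau m_2\ge0$. So $Z\in\mathcal C$. It equals $b_1$ for $y\le1/3$. If $b_1=b_2$ on $(0,1]$, then $Ab_1=Ab_2$ and $\tau=1$, so $Z=b_2$.

It remains to prove stability. The functional $m$ and multiplication by $\chi$ are stable. For fixed $y$, the integral in $Ab$ pairs $b$ with a function of $\lambda$ whose supremum and variation are $O(1+y)$. That term therefore has $L_1$ norm $O([b]_k)$, so $A$ and $B$ are stable. For a second input, marked by tildes,
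$$[\tau Bb_2-\tilde\tau B\tilde b_2]_k\le[B(b_2-\tilde b_2)]_k+|\tau-\tilde\tau|\,m_2.$$
Since $\tau m_2=\min(m_1,m_2)$, the last term is at most $|\min(m_1,m_2)-\min(\tilde m_1,\tilde m_2)|+|m_2-\tilde m_2|$, as required. ∎

Fix the constants $c=\kappa^4/2$ and $v=3/c$, and the three exponential functions
$$\rho_1(x)=\kappa^{-(2x+1)},\qquad\rho_2(x)=c\,v^{2x},\qquad\rho_3(x)=c.$$
Each is nondecreasing and is at most $\kappa$ at $x=-1$. For any of them, define the *profile* of a distribution $P$ by
$$X_\rho(P)=L_{-1}\big(1_{[-1,\infty)}P/\rho\big).$$
By Lemma 9, the profile is a stable function of $P$, is at least $-1$, and has $L_1$ norm $O(1)$. By (3), every $f\in\mathcal F$ satisfies
$$X_\rho(f)\in\mathcal C,\qquad\rho\cdot X_\rho(f)^\sharp=\min(f,\rho)\ \text{ on }[-1,\infty).\tag{4}$$

The next operation replaces the right tail of a log-concave function. Let $\rho\in\{\rho_2,\rho_3\}$, let $g$ be log-concave with $g(0)\ge c$, and let $Y\in\mathcal C$. Put $X_g=L_0(1_{[0,v]}g/\rho)$, which lies in $\mathcal C$ by (3). With $Z=\mathrm{Splice}(X_g,Y)$, define
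$$\mathrm{Graft}_\rho(g,Y)=g\,1_{(-\infty,v]}+\rho\cdot(Z^\sharp-X_g^\sharp).$$

**Lemma 14.** *Let $G=\mathrm{Graft}_\rho(g,Y)$ and $a=\max\{x\in[0,v]:g(x)\ge\rho(x)\}$.*

*(i) $G$ is log-concave, $G=g$ on $(-\infty,a]$, and $G\le\rho$ on $(a,\infty)$.*

*(ii) $Z^\sharp-X_g^\sharp$ is integrable, vanishes on $(-\infty,0]$, and is a stable function of $(g1_{[0,v]},Y)$.*

*(iii) Let $f\in\mathcal F$ and $Y=X_\rho(f)$. Suppose that $g=f$ on $[0,t]$, where $0<t\le v$ and $f(t)<\rho(t)/e$. Then $G=f$ on $[0,\infty)$.*

*Proof.* We have $Z(1-)=X_g(1-)=a$. Thus $Z^\sharp=X_g^\sharp=1$ on $(-\infty,a]$, and $G=g$ there. On $(a,\infty)$, (3) gives $g1_{(-\infty,v]}=\rho X_g^\sharp$, so $G=\rho Z^\sharp\le\rho$.

To prove log-concavity, compare the level sets $\{G/\rho\ge e^z\}$ with those of the log-concave function $g1_{(-\infty,v]}/\rho$. They are intervals with the same left endpoints. Their right endpoints agree for $z\ge-1/3$. For $z<0$, the right endpoint for $G/\rho$ is $Z(e^z)$. This endpoint is thus concave in $z$ on each of two overlapping intervals, and hence on their union. This proves (i).

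Part (ii) follows from Lemma 9(ii), Lemma 13 and Lemma 9(iii).

For (iii), both $g/\rho$ and $f/\rho$ are at least $1$ at $0$ and below $1/e$ at $t$. By log-concavity they stay below $1/e$ after $t$. Hence $a<t$ and $X_g=Y$ on $[1/e,1)$, so $Z=Y$. Now $G=g=f$ on $[0,a]$, and (4) gives $G=\min(f,\rho)=f$ on $(a,\infty)$. ∎

### 3.4 Main Algorithm

Write $\check P$ for the reflection of $P$ about $0$. Let $\mathrm{LeftGraft}_\rho(g,Y)$ be the result of reflecting $g$, applying $\mathrm{Graft}_\rho(\cdot,Y)$, and reflecting back.

> **Algorithm** `Assemble`
>
> Input: $Y_1,Y_2,Y_3,Y_4\in\mathcal C$. Output: a log-concave density.
>
> 1. Let $\bar Y=Y_1+\big(1-\frac1c\int_c^{2c}Y_1\big)_+$ and $g_1=\rho_1\bar Y^\sharp$.
> 2. Let $g_2=\mathrm{LeftGraft}_{\rho_2}(g_1,Y_2)$.
> 3. Let $g_3=\mathrm{Graft}_{\rho_3}(g_2,Y_3)$.
> 4. Let $g_4=\mathrm{LeftGraft}_{\rho_3}(g_3,Y_4)$.
> 5. Return $g_4/\int g_4$.

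For any distribution $P$, define
$$\Gamma P=\texttt{Assemble}\big(TX_{\rho_1}(P),\ TX_{\rho_2}(\check P),\ TX_{\rho_3}(P),\ TX_{\rho_3}(\check P)\big).$$

**Theorem 15.** *The map* `Assemble` *is well defined and stable. Its output is a log-concave density that is bounded by $O(1)$ and has a mode in $[-v,v]$. The map $\Gamma$ is stable, and $\Gamma f=f$ for all $f\in\mathcal F$.*

*Proof.* The average of $\bar Y$ on $[c,2c]$ is at least $1$, so $\bar Y(c)\ge1$. Thus $g_1$ is log-concave and $g_1\ge c$ on $[0,1]$. By Lemma 14(i), Steps 2 and 4 change nothing on $[0,\infty)$. In Step 3 we have $a\ge1$, so that step changes nothing on $(-\infty,1]$. All three grafts are therefore defined, and $g_4$ is log-concave with $g_4\ge c$ on $[0,1]$. The same lemma shows that $g_4=O(1)$ on $[-v,v]$ and $g_4\le c$ elsewhere. This gives the claims about the bound and the mode.

Next we prove stability. By Lemma 9(iii) and Lemma 14(ii), the restrictions of $g_1$ and $g_2$ to $[-v,v]$ are stable functions of the input. Here we use that $\rho_1$ and $\rho_2$ have bounded variation on this fixed interval. The function $g_4$ is the sum of $g_21_{[-v,v]}$ and the two terms added in Steps 3 and 4. Since $\rho_3$ is constant, those terms are integrable and stable on the whole line. Normalization is stable because
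$$\Big[\frac{g}{\int g}-\frac{\tilde g}{\int\tilde g}\Big]_k\le\frac{2[g-\tilde g]_k}{\int g}$$
for nonnegative $g,\tilde g$, and $\int g_4\ge c$. So `Assemble` is stable. By Proposition 12 and the stability of profiles, so is $\Gamma$.

Finally, let $P=f\in\mathcal F$. By (4), $T$ fixes all four profiles. Since $f(1)\ge\kappa=2c\rho_1(1)$, we have $Y_1\ge1$ on $(0,2c]$, and so $\bar Y=Y_1$. On $[-1/2,\infty)$ we have $\rho_1\ge1\ge f$, so (4) gives $g_1=f$ there.

As $\rho_2(1/2)=3>e$, Lemma 14(iii) applies in Step 2 with $t=1/2$. It gives $g_2=f$ everywhere. We also have $f(\pm v)<c/e$, since otherwise $f$ would have mass at least $vc/e>1$. Lemma 14(iii) with $t=v$ now gives $g_4=g_3=f$. ∎

### 3.5 Putting Everything Together

> **Algorithm** `Project`
>
> Input: a distribution $P$. Output: the log-concave density $\Pi P$.
>
> 1. Compute $\mu=\mu(P)$ and $\sigma=\sigma(P)$. If $\sigma=0$, return the uniform density on $[0,1]$.
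> 2. Compute $h=\Gamma P^\circ$.
> 3. Return $x\mapsto h((x-\mu)/\sigma)/\sigma$.

One difficulty remains. Perturbing $P$ changes $\mu$ and $\sigma$, and even a tiny translation can move a discrete distribution by $1$ in total variation. Its profiles, however, move very little.

**Claim 16.** *Let $\xi\sim P$, and let $P'$ be the law of $(\xi-\mu)/\sigma$, where $\delta=|\mu|+|\sigma-1|\le1/2$. Then $\|X_\rho(P)-X_\rho(P')\|_1=O(\delta)$ for $\rho\in\{\rho_1,\rho_2,\rho_3\}$. Consequently, $\|\Gamma P-\Gamma P'\|_1=O(\delta)$.*

*Proof.* On $[-2,\infty)$, define measures $d\nu=dP/\rho(x)$ and $d\nu'=\sigma\,dP/\rho((x-\mu)/\sigma)$. A change of variables gives
$$X_\rho(P)=L_{-1}\nu,\qquad X_\rho(P')=(L_{\mu-\sigma}\nu'-\mu)/\sigma.$$
The derivatives of $\sigma/\rho((x-\mu)/\sigma)$ in $\mu$ and $\sigma$ are bounded uniformly for $x\ge-2$. Hence $\|\nu-\nu'\|_1=O(\delta)$. Parts (ii) and (iv) of Lemma 9 give $\|L_{\mu-\sigma}\nu'-L_{-1}\nu\|_1=O(\delta)$. By part (i), subtracting $\mu$ and dividing by $\sigma$ contributes another $O(\delta)$. The same argument applies to $\check P$, and the last statement follows from the stability of $T$ and `Assemble`. ∎

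*Proof of Theorem 3.* The statements about $\omega$ were established in Section 2. Lemma 8(i) and Theorem 15 show that $\Pi$ fixes $\mathcal{LC}$.

On distributions with $\sigma>0$, the map $\Pi$ commutes with translations and dilations. To prove (1), we may therefore assume that $\mu(P)=0$ and $\sigma(P)=1$. Let $\zeta=\|P-Q\|_{\mathcal A_1}$. If $\omega(P)\zeta$ exceeds a small constant, then (1) is immediate, since its left side is at most $2$. Otherwise, Lemma 8(ii) gives
$$\delta:=|\mu(Q)|+|\sigma(Q)-1|=O(\omega(P)\zeta)\le1/2.$$
We have
$$[\Pi P-\Pi Q]_k\le[\Gamma P-\Gamma Q]_k+\|\Gamma Q-\Gamma Q^\circ\|_1+\|\Gamma Q^\circ-\Pi Q\|_1.$$
The first term is $O([P-Q]_k)$ by Theorem 15. The second is $O(\delta)$ by Claim 16.

For the third, let $h=\Gamma Q^\circ$. Each nonempty level set $[\alpha,\beta]$ of $h$ meets $[-v,v]$. The map $x\mapsto\mu(Q)+\sigma(Q)x$ therefore moves its endpoints by at most $\delta(2+2v+\beta-\alpha)$ in total. Integrating over levels up to $\max h=O(1)$ gives $O(\delta)$, and the factor $1/\sigma(Q)$ contributes another $O(\delta)$. Since $\zeta\le\|P-Q\|_{\mathcal A_k}$, (1) follows from (2). ∎

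*Proof of Corollary 4.* We use two known results.

- Every log-concave density is within total variation distance $\epsilon$ of a piecewise linear density with $O(\epsilon^{-1/2})$ pieces [DKS16, Theorem 12].
- The empirical distribution of $n$ independent draws from any $P$ is at expected $\mathcal A_k$ distance $O(\sqrt{k/n})$ from $P$. This is the VC inequality [DL01].

Let $f,h\in\mathcal{LC}$, and approximate both with $\epsilon=k^{-2}$. The difference of the approximations changes sign $O(k)$ times, so
$$\|f-h\|_1=O(\|f-h\|_{\mathcal A_k}+k^{-2}).\tag{5}$$
If $\log f$ has $k$ affine pieces on the support of $f$, then $\{h>f\}$ meets each piece in an interval. In that case (5) holds without the term $k^{-2}$. The second result gives
$$\mathbb E\|P_S-P\|_{\mathcal A_k}=O(\eta+\sqrt{k/n}).\tag{6}$$

For (ii), combine (1), (5) and (6) with $k=\lceil n^{1/5}\rceil$. Its second bound follows from (1) and (6) with $k=1$.

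For (iii), take any $f\in\mathcal{LC}$. Since $\Pi f=f$ and $\omega(f)=O(1)$, we have
$$\|h_S-f\|_{\mathcal A_k}=O\big(\|P_S-P\|_{\mathcal A_k}+d_{TV}(P,f)\big).$$
Apply (6) and the appropriate version of (5), and take the infimum over $f$.

For (i), the Dvoretzky–Kiefer–Wolfowitz inequality shows that, with the stated probability, the uncorrupted empirical distribution is at $\mathcal A_1$ distance less than $\gamma$ from $P$. Then $\omega(P_S)=O(1)$ by Lemma 8(i). Now apply Theorem 3, using $d_{TV}(P_S,P_{S'})\le m/n$. ∎

*Proof of Theorem 5.* Define $\Pi_N$ by replacing $T$ with $T_N$. The proof of (1) is unchanged. Both approximation bounds follow from Proposition 12 and the stability of `Assemble`. The running time is verified in Appendix A.3.

Take $\epsilon=1/n$. With $N=\Theta(n^6)$, the output is within $O(1/n)$ of $\Pi P_S$, so all of Corollary 4 holds for it. With $N=\Theta(n^{1/4})$, the time is $O(n\log n)$. The proof of part (i) still applies, and the proof of part (iii) acquires an extra error of only $O(N^{-2})=O(n^{-1/2})$. ∎

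## 4 Discussion and Future Directions

We have shown that a robust proper fit to the log-concave family can be Lipschitz, with only a constant-factor loss in accuracy. Our constants are large, and we have not tried to optimize them. Proposition 6 excludes the Lipschitz constant $1$. What is the best constant near the class?

Our proof is specific to the real line and to $L_1$-type distances. We do not know whether the theorem holds over $\mathbb Z$, or in Hellinger distance. The most interesting open case may be the plane, where we have no substitute for the tridiagonal structure used in Lemma 10. Are the log-concave densities on $\mathbb R^2$ a Lipschitz retract of a total variation neighborhood?

## A Omitted Proofs

We use the following fact. If $f\in\mathcal{LC}$ has distribution function $F$, then $f\circ F^{-1}$ is concave on $(0,1)$ [Bob96]. Since this function is nonnegative,
$$f(x)\ge(\max f)\cdot\min(F(x),1-F(x)).\tag{7}$$

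### A.1 Proof of Lemma 8

(i) Rescale so that $\max f=1$, and let $I=[q_f(\gamma/8),q_f(1-\gamma/8)]$. By (7), $f\ge\gamma/8$ on $I$, so $|I|\le8/\gamma$. Also,
$$P(I)\ge1-\gamma/4-(1/2-\gamma)=1/2+3\gamma/4.$$
For $t\in W$, the point $q_P(t)$ lies between $q_f(\gamma/2)$ and $q_f(1-\gamma/2)$. Hence so does $\mu=\mu(P)$. As $f\le1$, it follows that $[\mu-\gamma/8,\mu+\gamma/8]\subseteq I$. In particular, $r_P(1/2+3\gamma/4)\le8/\gamma$.

In the other direction, $\Pr[|\xi-\mu|\le r]\le2r+1/2-\gamma$, so $r_P\ge\gamma/4$ on $W$. Therefore
$$\gamma/8\le s(P)\le\omega(P)s(P)\le8/\gamma.$$
This gives $\omega(P)\le64/\gamma^2$ and $(\gamma/8)^3\le\sigma(P)\le\gamma/8$. Taking $P=f$, we see that $f^\circ(x)=\sigma f(\mu+\sigma x)$ is at most $1$ everywhere and at least $(\gamma/8)^4$ on $[-1,1]$.

(ii) Let $D=\omega(P)s(P)$. The interval $[\mu(P)-D,\mu(P)+D]$ has $P$-mass at least $1/2+3\gamma/4$. So it contains $q_P(t)$ whenever $|t-1/2|<3\gamma/4$. For $t\in W$ we have $q_P(t-\zeta)\le q_Q(t)\le q_P(t+\zeta)$. Shifting $W$ by $\zeta$ changes the average of $q_P$ by at most $2D\zeta/\gamma$. Thus $|\mu(P)-\mu(Q)|\le2D\zeta/\gamma$.

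The distribution functions of $|\xi-\mu(P)|$ under $P$ and under $Q$ also differ by at most $\zeta$. By the same argument, their average quantiles over $W$ differ by at most $D\zeta/\gamma$. Moving the center to $\mu(Q)$ changes each quantile by at most $|\mu(P)-\mu(Q)|$. Hence $|s(P)-s(Q)|\le3D\zeta/\gamma$. ∎

### A.2 Proof of Claim 11

First suppose that $w\in\mathcal K$. Since $w+1$ is nonnegative and concave with integral $O(1)$, we have $|w|=O(1)$. The measure $\theta=-w''$ therefore satisfies
$$\int t(1-t)\,d\theta(t)=2\int w-w(0+)-w(1-)=O(1).$$
Let $p\in\mathcal K_N$ interpolate $w$ on the grid. Then
$$\|w-p\|_1=\tfrac12\sum_j\int_{(t_j,t_{j+1})}(t-t_j)(t_{j+1}-t)\,d\theta(t).$$
The two end cells have length $O(N^{-2})$. Any other cell containing $t$ has length $O(\sqrt{t(1-t)}/N)$. In both cases $(t-t_j)(t_{j+1}-t)=O(t(1-t)/N^2)$, so $\|w-p\|_1=O(N^{-2})$. As $R_Np=p$, Lemma 10 gives $\|R_Nw-w\|_1\le51\|w-p\|_1=O(N^{-2})$.

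For general $w$, we may assume that $N$ is large. Let $r=R_{N'}w$ with $N'>N$, and put $\delta=N^{-1/3}$. Since $r$ is concave and $\|r\|_1\le50\|w\|_1=O(1)$, we have $r\le O(1)$, and $|r'|\le\Lambda=O(\delta^{-2})$ on $[\delta,1-\delta]$. The function
$$\bar r(x)=\sup_t\big(r(t)-\Lambda|x-t|\big)$$
is concave and $\Lambda$-Lipschitz. It lies between $r$ and $\sup r$, and equals $r$ on $[\delta,1-\delta]$.

Let $p$ be the grid interpolant of $\bar r$, plus $2\Lambda/N$. Then $p\in\mathcal K_N$ and $p\le O(1)$. The difference $d=p-r$ is nonnegative, and is $O(\delta)$ on $[\delta,1-\delta]$. Since $w\ge-1$, for some $C=O(1)$ we have
$$J(p)-J(r)=\int d\,(p-w-d/2)\le\int\min(Cd,\,C^2/2)=O(\delta).$$
By the optimality of $r$ in $\mathcal K_{N'}\supseteq\mathcal K_N$, and of $R_Nw$ in $\mathcal K_N$,
$$\tfrac12\|R_Nw-r\|_2^2\le J(R_Nw)-J(r)\le J(p)-J(r).$$
Thus $\|R_Nw-r\|_1=O(N^{-1/6})$. Now let $N'\to\infty$. ∎

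### A.3 The Running Time in Theorem 5

Sorting gives $\mu(P_S)$ and $\sigma(P_S)$ in time $O(n\log n)$. Each profile $X$ is a step function, which can be read from the upper convex hull of $O(n)$ points. The function $H^{-1}X$ is piecewise linear with $O(n)$ pieces. Its inner products with the $N+1$ hat functions take time $O(n+N)$.

Computing $R_N$ is then a convex quadratic program in $N+1$ nodal values, with $N$ linear constraints. Every cell has length $\Omega(N^{-2})$, so the eigenvalues of the quadratic form lie between $1/\mathrm{poly}(N)$ and $1$. The minimizer has norm at most $\mathrm{poly}(N)$. The feasible cone contains a ball of radius $1/\mathrm{poly}(N)$ about the interpolant of $1+\lambda(1-\lambda)$. The ellipsoid method therefore finds a feasible point at $L_1$ distance a small multiple of $\epsilon$ from the minimizer, using $O(N^2\log(N/\epsilon))$ iterations of cost $O(N^2)$.

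The operator $H$ maps $\mathcal K_N$ to functions that are piecewise linear in $\log\lambda$, with the same knots. Splicing preserves this form, because $A$ multiplies each change of slope by a value of $\chi$. So each $g_i$ is piecewise exponential with $O(N)$ pieces, and `Assemble` takes $O(N\log N)$ operations. Its output is exactly log-concave, and by stability it is within $\epsilon$ of the exact answer. ∎

### A.4 Proof of Proposition 6

(i) Suppose that $h,h'\in\mathcal{LC}$ satisfy $d_{TV}(h,h')\le1/8$, and let $\max h=1/\ell$. The quartiles of $h'$ lie in $[q_h(1/8),q_h(7/8)]$, which has length at most $8\ell$ by (7). Hence the medians of $h$ and $h'$ differ by at most $8\ell$, and $\max h'\ge1/(16\ell)$.

If $\Psi$ were uniformly continuous, there would be an odd $m$ such that inputs at distance at most $1/m$ have outputs at distance at most $1/8$. Let $U_b$ be uniform on $[b,b+1]$, and put
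$$P_j=(1-j/m)\,U_0+(j/m)\,U_b,\qquad 0\le j\le m.$$
Each $P_j$ has $\mathrm{OPT}<1/2$. By the previous paragraph, the medians of $\Psi P_0=U_0$ and $\Psi P_m=U_b$ differ by at most $8\sum_{j<m}16^j$. This is false for large $b$.

(ii) We may assume that $\delta<1$. Let $f_1,f_2,f_3$ be uniform on $[0,1]$, $[\delta,1+\delta]$ and $[0,2]$. Their pointwise median $g$ equals $1$ on $[\delta,1]$, equals $1/2$ on the rest of $[0,1+\delta]$, and vanishes elsewhere. It is a density with $\mathrm{OPT}(g)\le\delta/2$, and it is not log-concave.

If $\Psi$ were $1$-Lipschitz, then $\sum_i\|\Psi g-f_i\|_1\le\sum_i\|g-f_i\|_1$. The median of three numbers is the unique minimizer of the sum of distances to them. Thus $\Psi g=g$ almost everywhere, a contradiction.

(iii) Again assume that $\delta<1$. Let $f_+\in\mathcal{LC}$ vanish on $(-\infty,0)$, equal $1-\delta$ on $[0,1]$, and equal $(1-\delta)e^{-(1-\delta)(x-1)/\delta}$ for $x>1$. For $b>1$, obtain $P_+^b$ from $f_+$ by moving the mass on $(1,b)$ to an atom at $1/2$. Then $\mathrm{OPT}(P_+^b)\le\delta$.

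A density is at distance at least $P_+^b(\{1/2\})$ from $P_+^b$, with equality exactly when it dominates $f_+$ almost everywhere outside $(1,b)$. A log-concave density that does so also dominates $f_+$ on $(1,b)$, and hence equals $f_+$. So $\Psi P_+^b=f_+$.

Reflecting about $1/2$ gives distributions $P_-^b$ with $\Psi P_-^b=f_-$, the reflection of $f_+$. As $b\to\infty$, both $P_+^b$ and $P_-^b$ converge in total variation to the same distribution, which has $\mathrm{OPT}\le\delta$. But $d_{TV}(f_+,f_-)=\delta$, so $\Psi$ is discontinuous there. ∎
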